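# Enumerative Branching with Intervals: The Exact Exponent of Repetition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single inequality, intervals of equivalent right-hand sides let us enumerate all solutions while branching once per node of the reduced decision diagram. With several inequalities, intervals miss some equivalences and work is repeated. We determine the worst-case exponent of that work for every fixed number $m$ of linear inequalities on $n$ binary variables. If the reduced diagram has at most $2^{wn}$ nodes, then storing a maximal product of intervals at each branching gives $O(2^{\phi_m(w)n})$ branchings, where

$$\phi_m(w)=\max_{d=0,\dots,\lfloor m/2\rfloor}\ \min\left\{\frac{d+w}{d+1},\ \frac{m-d}{m-d+1}\right\}.$$

Conversely, we construct knapsack systems whose diagrams have at most $n^{O(1)}2^{wn}$ nodes in every variable order, but which need $2^{(\phi_m(w)-\varepsilon)n}$ branchings for any fixed $\varepsilon>0$. This holds for every search that branches on single variables and merges nodes only within convex regions of equivalent right-hand sides, even with dynamic variable selection and free feasibility tests. For diagrams of polynomial size, the exponent is $\lfloor m/2\rfloor/(\lfloor m/2\rfloor+1)$. For such diagrams and $m\ge2$, adding Serra's bottom-up preprocessing changes the optimal exponent to exactly $1/2$. All bounds count nodes rather than running time.

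**Keywords:** Branch-and-Bound · Decision Diagrams · Integer Programming · Lower Bounds · Solution Enumeration

## 1 Introduction

A search that enumerates the solutions of $Ax\le b$, $x\in\{0,1\}^n$, often meets the same subproblem many times. If it recognized every such coincidence, it would construct the reduced decision diagram directly. For one inequality this is possible, because the right-hand side (RHS) values that yield a given solution set form an interval [1, 2, 5, 18].

Serra [18] pointed out that the situation changes with two inequalities. In his example, the left-hand sides are $5x_1+4x_2$ and $6x_1+10x_2$. The solution set $\{(0,0),(0,1),(1,0)\}$ is obtained on

$$[5,9)\times[10,\infty)\ \cup\ [5,\infty)\times[10,16).$$

This region is not a product of intervals. It is not even convex: it contains $(8,20)$ and $(12,15)$, but their midpoint admits the solution $(1,1)$. Serra therefore discards the upper ends of the intervals and confirms equivalences by a preprocessing step, which creates $2^k$ nodes in a layer with $k$ free variables. He leaves open whether simpler sufficient conditions would allow much larger diagrams to be built directly.

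The natural candidates are better intervals or, more generously, arbitrary convex regions of RHS values. One might hope that these would cause little repetition whenever the reduced diagram is small. We determine how much repetition they cause in the worst case.

### 1.1 Contribution

Throughout, the number $m$ of inequalities is fixed and $W$ is the size of the reduced diagram.

First, we show that maximal products of intervals need only $O(2^{\phi_m(w)n})$ branchings when $W\le 2^{wn}$ (Theorem 2). This follows from a tight bound on the total number of maximal boxes in many cells of an arrangement of orthants (Theorem 3).

Second, we show that no rule based on convex regions achieves a smaller exponent, however the branching variables are chosen (Theorem 4). The first cases are as follows.

| $m$ | $\phi_m(w)$ | $\phi_m(0)$ |
|---|---|---|
| 1 | $\min\{w,\frac12\}$ | $0$ |
| 2 | $\max\{\frac12,\ \min\{w,\frac23\}\}$ | $\frac12$ |
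| 3 | $\max\{\min\{\frac{1+w}2,\frac23\},\ \min\{w,\frac34\}\}$ | $\frac12$ |
| 4 | $\max\{\frac23,\ \min\{\frac{1+w}2,\frac34\},\ \min\{w,\frac45\}\}$ | $\frac23$ |

Thus two inequalities with a polynomial-size diagram can already force nearly $2^{n/2}$ branchings. As $m$ grows, the exponent approaches that of exhaustive search.

Third, we compare these rules with Serra's preprocessing. Applied to the bottom half of the layers, it uses $O(2^{n/2}+W)$ nodes. For $m\ge2$, no combination of preprocessing and convex merging lowers the exponent $1/2$ (Theorem 5).

## 2 Decision Diagrams

A *node* is an assignment $x\in\{0,1\}^S$ to a set $S\subseteq[n]$ of variables. It has *depth* $|S|$, *free set* $K=[n]\setminus S$, and RHS $\rho=b-A_Sx$. For a given $K$, the *state* of any vector $\rho\in\mathbb R^m$ is

$$\{y\in\{0,1\}^K: A_Ky\le\rho\}.$$

Once a variable order is fixed, the nodes of equal depth form a *layer*. The *reduced diagram* has one node for each state that occurs in each layer, and $W$ is its number of nodes. We count the empty state, which adds at most $n+1$ to the size used in [18].

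A *box* is a product of $m$ intervals on which the state is constant. It is *maximal* if no other box contains it.

**Definition 1 (Interval search).** An interval search follows a fixed variable order. It merges a node with an earlier one if its RHS lies in a box stored for that earlier node in the same layer. Otherwise, if a variable is still free, it branches and stores a maximal box containing the RHS of the node.

Our lower bound applies to a much larger class.

**Definition 2 (Convex search).** A convex search grows a tree from the empty assignment. Each node with free set $K\ne\emptyset$ is treated in one of three ways:

- It is *branched* on any free variable, which creates both children.
- It is *pruned*, which is allowed if its state is empty or is all of $\{0,1\}^K$.
- It is *merged* with a branched node having the same free set, which is allowed if the state is constant on the line segment between their RHS vectors.

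The cost of a search is its number of branchings. Choosing variables, finding boxes and verifying the conditions above are free. Every interval search is a convex search.

## 3 Related Work

Intervals for a single inequality are due to Behle [5] and Abío et al. [1], with extensions in [2, 18]. Several rules for multiple inequalities are special cases of Definition 2:

- merging nodes with equal RHS values, or with the same interval in each inequality;
- detecting unrestricted subtrees [3];
- ignoring inequalities that can no longer be violated [19];
- discarding a node dominated by a cached infeasible one, as in [7].

Exponential lower bounds on $W$ itself are known for one inequality [12, 21], but they do not concern repetition. Chvátal [8] and Jukna and Schnitger [13] proved exponential lower bounds for knapsack optimization by branch-and-bound with dynamic programming. Our bounds are instead relative to the size of the output. Closest in that respect is an example analyzed by Abío et al. [1, Section 3.2], in which small perturbations of large weights disguise a cardinality constraint. We borrow that device. In their example, however, intervals remove all repetition.

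For the upper bound, it is known that $N$ points in $\mathbb R^m$ determine $O(N^{\lfloor m/2\rfloor})$ maximal empty orthants [4, 6, 14]. This is the case $W=1$ of Theorem 3. We have not found the bound for many states in the literature. Our proof uses the Scarf complex [4, 17], and its counting step is an elementary form of the symmetry of Stanley's local $h$-vectors [20].

For the lower bound, we need random subset sums to be dense. Lueker [15] proved such a result by tracking the covered part of an interval; see also [9]. We follow that idea, but we need the sharp exponential scale, for all large subsets of the weights at once. The sumset argument in Lemma 4 is in the style of Erdős and Heilbronn [10].

## 4 Prior Result

For a nonempty state, let its *lower end* be the coordinatewise maximum of $A_Ky$ over its solutions $y$. A layer is *populated* if it stores a node with lower end $A_Ky$ for every $y\in\{0,1\}^K$. In Serra's implementation, these are marked nodes that are explored only when first matched.

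**Theorem 1 (Serra [18, Theorems 2 and 3, Lemma 1]).**

1. If $m=1$, the RHS values with a given nonempty state form an interval, which can be computed from those of the children.
2. For every $m$, the lower end of a nonempty state is the least RHS with that state.
3. In a populated layer, consider the stored lower ends that are at most $\rho$. If one of them is coordinatewise largest, it has the same state as $\rho$. If there are none, the state of $\rho$ is empty.

If a stored node has the state of $\rho$, then its lower end is the largest one in part 3. Hence no state is explored twice in a populated layer.

By part 2, two equivalent RHS vectors with a nonempty state are always joined, within that state, by *two* segments through the lower end. Definition 2 permits only one.

## 5 The Case of Intervals

**Theorem 2.** For every system of $m$ inequalities on $n$ binary variables and every variable order, the number of branchings of an interval search is

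$$O\left(\sum_{d=0}^{\lfloor m/2\rfloor}\min\left\{(W2^{dn})^{\frac1{d+1}},\ 2^{\frac{m-d}{m-d+1}n}\right\}\right).$$

In particular, it is $O(2^{\phi_m(w)n})$ if $W\le2^{wn}$.

We derive this from a statement about arbitrary points, which we will apply to the points $A_Ky$.

**Theorem 3.** Given $N\ge1$ points in $\mathbb R^m$, let the state of $\rho$ be the set of points $p\le\rho$. The total number of maximal boxes of any $W$ states is

$$O\left(\sum_{d=0}^{\lfloor m/2\rfloor}\min\{W,N^{m-2d}\}\,N^d\right).$$

Each term is attained up to a constant factor. Let $r=\lfloor N/m\rfloor$. Place the points $(s,r+1-s)$, $s\in[r]$, in each of $d$ disjoint coordinate planes, and place $r$ points on each of the other $m-2d$ positive axes. Those axes define $(r+1)^{m-2d}$ states containing no planar point. For each such state, choosing an RHS of the form $(s,r-s)$ in each plane gives $(r+1)^d$ vectors, no two of which share a box.

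### 5.1 From Boxes to Faces

We first remove ties. Replace each coordinate of each point by its rank in $[N]$, breaking ties arbitrarily. Replace $\rho_i$ by the number $\hat\rho_i$ of points whose original $i$-th coordinate is at most $\rho_i$. States are unchanged.

Fix a state $X$, and let $\beta$ be the coordinatewise maximum of its ranked points, with $\beta=0$ if $X=\emptyset$. A *corner* is a maximal vector $\mu\in\{0,\dots,N\}^m$ with state $X$. A box with state $X$ contains a vector that maximizes all the $\hat\rho_i$ at once. It is therefore contained in the box $\{\rho:\beta\le\hat\rho\le\mu\}$ for some corner $\mu$. Hence maximal boxes exist, and it suffices to count corners.

Let $G$ consist of the points outside $X$ and the $m$ *sentinels* $(N+1)e_i$. For $p\in G$, put $\tilde p_i=p_i$ if $p_i>\beta_i$, and $\tilde p_i=0$ otherwise. Every $\tilde p$ is nonzero, and the nonzero values in each coordinate are distinct.

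For $\sigma\subseteq G$, let $\gamma(\sigma)$ be the coordinatewise maximum of the $\tilde p$ with $p\in\sigma$, where $\gamma(\emptyset)=0$. The *support* of $\sigma$ is the set of nonzero coordinates of $\gamma(\sigma)$. We say that $p\in G$ *blocks* $\sigma$ if $\tilde p_i<\gamma_i(\sigma)$ whenever $\tilde p_i>0$. A *face* is a set that no element of $G$ blocks.

Subsets of faces are faces. In a face $\sigma$, each element $p$ *owns* the nonempty set $O_p=\{i:\tilde p_i=\gamma_i(\sigma)>0\}$, and these sets partition the support.

Every corner $\mu$ gives a different face. Indeed, maximality gives for each $i$ an element $p^i\in G$ with $p^i_i=\mu_i+1$ and $p^i_l\le\mu_l$ for $l\ne i$. The set $\sigma=\{p^1,\dots,p^m\}$ has $\gamma(\sigma)=\mu+\mathbf 1$. An element blocking it would be at most $\mu$, and so would belong to $X$.

### 5.2 Counting Faces

**Lemma 1.** If the support of a face $\sigma$ is contained in $F\subseteq[m]$, then $\sum_\tau(-1)^{|\tau|}=(-1)^{|F|}$, where $\tau$ ranges over the faces with support exactly $F$ that contain $\sigma$.

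*Proof.* Let $G_F$ be the set of elements with support in $F$. Let $\mathcal T$ consist of the sets $\tau$ with $\sigma\subseteq\tau\subseteq G_F$ that have support $F$ and are not blocked by an element of $\sigma$. If $\tau\in\mathcal T$ is not a face, add or remove its first blocker in a fixed order of $G$. This preserves $\gamma(\tau)$, and so it is a sign-reversing involution on the non-faces in $\mathcal T$. We may therefore sum over all of $\mathcal T$.

For $\sigma\subseteq\tau\subseteq G_F$, put $E(\tau)=\{i\in F:\gamma_i(\tau)=\gamma_i(\sigma)\}$. Then $\tau\in\mathcal T$ exactly when $E(\tau)$ meets every $O_p$, $p\in\sigma$, and contains no coordinate outside the support of $\sigma$. By inclusion–exclusion, the indicator of this event is

$$\sum_J(-1)^{|J|-|\sigma|}\,\mathbf 1[J\subseteq E(\tau)],$$

where $J$ ranges over the subsets of $F$ that meet every $O_p$.

For fixed $J$, the sets $\tau$ with $J\subseteq E(\tau)$ are the unions of $\sigma$ with an arbitrary subset of

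$$H_J=\{p\in G_F\setminus\sigma:\ \tilde p_i\le\gamma_i(\sigma)\text{ for all }i\in J\}.$$

Their signs cancel unless $H_J$ is empty. If $i\in F\setminus J$, then the $i$-th sentinel is not in $\sigma$, since otherwise $J$ would have to contain $i$. That sentinel thus belongs to $H_J$. On the other hand, $H_F$ is empty, since any of its elements would block $\sigma$. Only $J=F$ and $\tau=\sigma$ remain, and they contribute $(-1)^{|F|}$. $\square$

Call a face *small* if its cardinality is at most half that of its support.

**Lemma 2.** The number of faces is at most a constant, depending only on $m$, times the number of small faces.

*Proof.* Let $g_F(z)=\sum z^{|\tau|}$, summed over the faces with support $F$. Its degree is at most $f=|F|$. Multiply the identity of Lemma 1 by $z^{|\sigma|}$ and sum over the faces $\sigma$ with support in $F$. This gives

$$(-1)^fg_F(-1-z)-g_F(z)=\sum_{F'\subsetneq F}g_{F'}(z).\tag{1}$$

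Consider the linear map that sends a polynomial $g$ of degree at most $f$ to the polynomial $(-1)^fg(-1-z)-g(z)$, together with the coefficients of $g$ in degrees at most $f/2$. A polynomial in its kernel has roots of multiplicity greater than $f/2$ at both $0$ and $-1$, so it is zero. The map thus has a linear left inverse depending only on $f$.

By (1), $g_F(1)$ is then at most a constant times the sum of $\sum_{F'\subsetneq F}g_{F'}(1)$ and the number of small faces with support $F$. Induction on $f$ completes the proof. $\square$

*Proof (Theorem 3).* By Lemma 2, it suffices to count the pairs $(X,\sigma)$ in which $X$ is one of the $W$ states and $\sigma$ is a small face for $X$.

Fix the support $F$ and put $d=\lfloor|F|/2\rfloor$. As a set of points and sentinels, $\sigma$ can be chosen in $O(N^d)$ ways. It determines $\gamma_i=\max_{p\in\sigma}p_i$ for $i\in F$. We have

$$X=\{p:\ p_i<\gamma_i\text{ for }i\in F,\quad p_i\le\beta_i\text{ for }i\notin F\},$$

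since every point of $X$ satisfies these conditions and any other point satisfying them would block $\sigma$. Given $\sigma$ and $F$, the state is thus determined by $m-|F|\le m-2d$ coordinates of $\beta$. This leaves at most $\min\{W,(N+1)^{m-2d}\}$ possibilities. $\square$

*Proof (Theorem 2).* Suppose that the layer with $k$ free variables has $W_k$ states. It has at most $2^{n-k}$ nodes, and its branched nodes store distinct maximal boxes. By Theorem 3 with $N=2^k$, its number of branchings is

$$O\Big(\sum_d\min\{2^{n-k},\ W_k2^{dk},\ 2^{(m-d)k}\}\Big).$$

Now sum over $k$. Comparing the first and third entries gives two geometric series with total $O(2^{n(m-d)/(m-d+1)})$. For $d\ge1$, comparing the first two entries likewise gives $O((W2^{dn})^{1/(d+1)})$. For $d=0$, the second entries sum to at most $W$. $\square$

## 6 The Case of Convex Regions

**Theorem 4.** Fix $m\ge1$, $w\in[0,1]$ and $\varepsilon>0$. For every sufficiently large even $n$, there is a system of $m$ inequalities on $n$ binary variables, with positive integer coefficients of $O(n)$ bits, such that:

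1. its reduced diagram has at most $n^{O(1)}2^{wn}$ nodes in every variable order;
2. every convex search makes at least $2^{(\phi_m(w)-\varepsilon)n}$ branchings.

We use $d$ pairs of inequalities, each hiding an equation that no solution satisfies. The pairs hardly affect the diagram, but segments between RHS vectors pass through values at which the equations become solvable. The other $m-2d$ inequalities use up the permitted diagram size.

### 6.1 The Construction

Fix $d\le m/2$, and put

$$q=m-d,\qquad \phi=\min\Big\{\frac{d+w}{d+1},\frac q{q+1}\Big\},\qquad\kappa=1-\phi\ge\frac1{m+1}.$$

Assume $0<\varepsilon<\phi$, and let $t=\lfloor(\phi-\varepsilon)n\rfloor$. Set $\kappa_i=\kappa$ for $i\le d$, and $\kappa_i=\min\{\kappa,w/(q-d)\}$ for $d<i\le q$. Then

$$\sum_{i=1}^q\kappa_i=\min\{q\kappa,\ d\kappa+w\}\ge\phi,\qquad\sum_{i>d}\kappa_i\le w.\tag{2}$$

Let $\delta=2^{-\kappa n}/n$ and $\delta_i=2^{-\kappa_in}/n$, so that $\delta\le\delta_i\le1/n$.

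For $v\in\mathbb R^n$ and $x\in\{0,1\}^S$, write $v[x]=\sum_{j\in S}v_j(x_j-\frac12)$. For assignments to disjoint sets, write $v[x,y]=v[x]+v[y]$.

*Coarse weights.* Divide the variables into $L=(q+1)(m+1)$ *types* of even size at most $n/L+2$, labeled by the first $L$ primes. If variable $j$ has type $p$, put $c_{ij}=p^i$ for $i\in[q]$. Then $c_i[x]$ is an integer for every complete assignment $x$.

*Fine weights.* Draw $u_{ij}\in[0,1]$ independently and uniformly. Put $a_{ij}=\lfloor Q_iu_{ij}\rfloor/Q_i$, where $Q_i=4^n$ for $i\le d$ and $Q_i=\lceil n/\delta_i\rceil$ for $i>d$. Every partial assignment satisfies

$$|a_i[x]|\le n/2,\qquad|a_i[x]-u_i[x]|\le\delta_i/2.\tag{3}$$

The system is

$$2n\,c_i[x]+a_i[x]\le0\quad(i=1,\dots,q),\qquad 2n\,c_i[x]-a_i[x]\le0\quad(i=1,\dots,d).\tag{4}$$

Multiplying by $2Q_i$ gives integer data of the required form.

The inequalities with index $i$ hold if $c_i[x]\le-1$ and fail if $c_i[x]\ge1$. When $c_i[x]=0$, they require $a_i[x]\le0$ for $i>d$, and $a_i[x]=0$ for $i\le d$. With probability at least $1-d\,2^n/4^n$,

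$$a_i[x]\ne0\quad\text{for all }x\in\{0,1\}^n\text{ and }i\le d.\tag{5}$$

In that case, each pair is equivalent on $\{0,1\}^n$ to $c_i[x]\le-1$.

### 6.2 Subset Sums on Every Free Set

The search chooses its variables after seeing the weights. We therefore need estimates that hold for all subsets simultaneously.

**Lemma 3 (Spread).** Let $I\subseteq[q]$, and let the integer $s$ and the numbers $\lambda_i>0$ satisfy $2^s\prod_{i\in I}2\lambda_i\le2^{-\sqrt n}$. With probability $1-o(1)$, for every $S$ of size $s$ and every $x^0\in\{0,1\}^S$, at most $4^{\sqrt n}$ assignments $x\in\{0,1\}^S$ satisfy $|u_i[x]-u_i[x^0]|\le\lambda_i$ for all $i\in I$.

*Proof.* Put $r=\lceil2\sqrt n\rceil$. An affine space of dimension less than $r$ contains at most $2^{r-1}\le4^{\sqrt n}$ binary vectors. A violation therefore gives $x^1,\dots,x^r$ that satisfy the inequalities and have linearly independent differences $x^l-x^0$.

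These differences have a nonsingular integer $r\times r$ minor. Conditioning on the weights outside that minor shows that $(u_i[x^l]-u_i[x^0])_{l\le r}$ has density at most 1. A union bound over $S,x^0,\dots,x^r$ bounds the failure probability by

$$3^n\Big(2^s\prod_{i\in I}2\lambda_i\Big)^r\le(3/4)^n.\qquad\square$$

The next proof uses Raikov's inequality [16]: nonempty compact subsets $B,B'$ of a circle of total measure 1 satisfy $|B+B'|\ge\min\{1,|B|+|B'|\}$.

**Lemma 4 (Filling).** Fix $\gamma>0$, let $n$ be large, and put $\ell=\lfloor\gamma n\rfloor$. Let $V$ be a set of measure $|V|\ge2^{-4\sqrt n}$ inside an interval of length 2. Let $\xi_1,\dots,\xi_\ell\in[0,1]$ be independent, with densities at most 2. With probability at least $1-4^{-n}$, the set $V+\{\sum_j\pm\xi_j/2\}$ covers some interval of length 2, except for a set of measure at most $4^{-n}$.

*Proof.* Translate $V$ into $[0,2]$. The set $V+\{\pm\xi/2\}$ is a translate of both $V\cup(V+\xi)$ and $V\cup(V-\xi)$. At step $j$, we may thus replace $V$ by $(V\cup(V\pm\xi_j))\cap[0,2]$, with a sign of our choice. Write $U=[0,2]\setminus V$ for the current complement, and fix a small constant $\eta>0$.

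*Steps with $|U|>\eta^2$.* Let $D(h)$ be the measure of the set of $z$ such that one of $z,z+h$ lies in $V$ and the other in $U$. The function $D$ is even and continuous, and $\int_0^2D=|V||U|$. One of the two signs increases $|V|$ by at least $D(\xi_j)/2$.

Put $r=3\lceil1/\eta\rceil$ and $\theta=1/(4r2^r)$. We claim that the compact set

$$B=\{h\in[0,1]:D(h)\le\theta|V||U|\}$$

has measure less than $\eta$.

Suppose otherwise, and let $p=\max B\ge\eta$. By Raikov's inequality, sums of $\lceil1/\eta\rceil$ elements of $B$ cover the circle $\mathbb R/p\mathbb Z$. After correcting with copies of $\pm p$, every $h\in[0,2]$ is a sum of at most $r$ elements of $B\cup(-B)$.

If $z,z+h\in[0,2]$, these terms can be ordered so that the walk from $z$ to $z+h$ stays in $[0,2]$. Take a nonnegative term when at or below 1 and a nonpositive term when above 1. If no such term remains, the rest of the walk is monotone.

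When $z$ is counted by $D(h)$, some step of this walk crosses between $V$ and $U$. There are at most $r2^r$ choices for that step and the set of preceding terms. Hence $D(h)\le r2^r\theta|V||U|=|V||U|/4$ throughout $[0,2]$. This contradicts the value of the integral and proves the claim.

With conditional probability at least $1-2\eta$, the step therefore *succeeds* in multiplying $|V|$ by at least $1+\theta\eta^2/2$. After $O_\eta(\sqrt n)$ successes we have $|U|\le\eta^2$.

*Steps with $|U|\le\eta^2$.* Consider the larger of $U\cap[0,1]$ and $U\cap[1,2]$, say the latter, and use $V+\xi_j$. The other case is symmetric. A point $z$ of this set stays uncovered only if $z-\xi_j\in U$, which has probability at most $2\eta^2$. By Markov's inequality, with conditional probability at least $1-2\eta$ the step *succeeds* in multiplying the measure of that set by at most $\eta$.

Any two successes multiply the larger of the two measures by at most $\eta$. Thus $2\lceil2n/\log_2(1/\eta)\rceil$ successes give $|U|\le4^{-n}$.

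If $\eta$ is small enough in terms of $\gamma$, fewer than $\ell/2$ successes are needed in total. The probability of at least $\ell/2$ failures is at most $2^\ell(2\eta)^{\ell/2}$, which is at most $4^{-n}$ for small $\eta$. $\square$

**Lemma 5 (Completion).** With probability $1-o(1)$, the following holds for every $K$ with $|K|\ge(\kappa+\varepsilon)n$ and every $i\in[q]$. If $|h|,|z|\le2n^{2/3}$ and $h-\frac12\sum_{j\in K}c_{ij}$ is an integer, then some $y\in\{0,1\}^K$ satisfies

$$c_i[y]=h,\qquad c_l[y]\le-n^{3/4}\quad(l\ne i),\qquad|u_i[y]-z|\le\delta.$$

*Proof.* Fix $K$ and $i$. Since $|K|\ge(q+1)n/L$, at least $q+1$ types have more than $n^{4/5}$ members in $K$. Without looking at the fine weights, divide $K$ into:

- *steering variables*, $2\lfloor n^{4/5}/2\rfloor$ from each of $q+1$ such types;
- $s=\lfloor\kappa n-\sqrt n\rfloor$ *bulk variables*;
- at least $\varepsilon n/3$ *pairs*, each consisting of two variables of one type;
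- at most $L$ leftover variables, which we set to 0.

*Bulk.* By Lemma 3 with $I=\{i\}$ and $\lambda_i=\delta$, its conclusion holds for all possible bulk sets and all $i$ with probability $1-o(1)$. Condition on any weights of the present bulk variables for which it holds.

By Chebyshev's inequality, at least half of the bulk assignments have $|u_i[y]|$ and all $|c_l[y]|$ at most $n^{2/3}$. Hence there is a set $Y$ of $2^s/n^{O(1)}$ such assignments with a common vector $(c_l[y])_l$, and with all values $u_i[y]$ in one unit interval.

Let $V$ be the union of the intervals of radius $\delta/2$ around these values. Each point lies in at most $4^{\sqrt n}$ of the intervals, so

$$|V|\ge\delta|Y|4^{-\sqrt n}\ge2^{-4\sqrt n}.$$

*Pairs.* We assign $(1,0)$ or $(0,1)$ to each pair $j,j'$. It contributes zero to every $c_l[y]$ and $\pm\xi/2$ to $u_i[y]$, where $\xi=|u_{ij}-u_{ij'}|$ has density at most 2. These variables $\xi$ are independent of one another and of the bulk weights.

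Choose a constant $\gamma\le\varepsilon/12$ with $(16e\gamma/\varepsilon)^{\varepsilon/4}\le1/4$, and apply Lemma 4 to $\lfloor\gamma n\rfloor$ pairs. Except with probability $4^{-n}$, we obtain an interval of length 2 in which every point is within $\delta/2+2\cdot4^{-n}\le\delta$ of an attainable sum. This interval lies within $\gamma n/2+O(n^{2/3})$ of the origin.

Each further pair extends such an interval by $\xi/2$ at both ends. There are $\ell'\ge\varepsilon n/4$ further pairs. The probability that their values $\xi$ sum to at most $2\gamma n$ is at most $(4\gamma n)^{\ell'}/\ell'!\le4^{-n}$.

Thus, except with probability $2\cdot4^{-n}$, the assignments in $Y$ and the pairs approximate every point of $[-\gamma n/3,\gamma n/3]$ within $\delta$. They do so with a fixed contribution of size $O(n^{2/3})$ to each $c_l[y]$. A union bound covers all $K$ and $i$.

*Steering.* These variables can contribute to $(c_l[y])_l$ any integer combination of their $q+1$ type vectors $(p,p^2,\dots,p^q)$ with coefficients of absolute value at most $\lfloor n^{4/5}/2\rfloor$.

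Any $q$ type vectors are linearly independent. Hence some fixed integer combination is zero in coordinate $i$ and negative in all other coordinates. Powers of distinct primes are coprime, so another fixed combination equals 1 in coordinate $i$.

Take $\lceil2n^{3/4}\rceil$ times the first combination, and add the multiple of the second that makes $c_i[y]=h$. This multiple is an integer of size $O(n^{2/3})$, so $c_l[y]\le-n^{3/4}$ for $l\ne i$. The steering and leftover variables contribute $O(n^{4/5})$ to $u_i[y]$. The bulk and the pairs can then bring $u_i[y]$ within $\delta$ of $z$. $\square$

### 6.3 Necessary Conditions for Merging

By (2), Lemma 3 applies with

$$s=t,\qquad I=[q],\qquad\lambda_i=6n\delta_i.\tag{6}$$

From now on, fix weights that satisfy its conclusion for (6), the conclusion of Lemma 5, and (5). Call a node $x$ *central* if it has depth at most $t$ and $|c_i[x]|,|a_i[x]|\le n^{2/3}+5$ for all $i$.

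**Lemma 6.** A convex search cannot prune a central node $x$. If it merges $x$ with $x'$, then $c_i[x']=c_i[x]$ and $|a_i[x']-a_i[x]|\le5\delta_i$ for all $i$.

*Proof.* For each $i$, apply Lemma 5 with $h\in\{-c_i[x]-1,-c_i[x]\}$ and $z=-a_i[x]\pm3\delta_i$. By (3), we obtain completions $y_i^0,y_i^+,y_i^-$ such that

$$c_i[x,y_i^0]=-1,\qquad c_i[x,y_i^\pm]=0,\qquad\delta_i\le\pm a_i[x,y_i^\pm]\le5\delta_i.$$

All three satisfy $c_l[x,y]\le-1$ for $l\ne i$. Thus $y_i^0$ is a solution for $x$ and $y_i^+$ is not, so $x$ cannot be pruned.

Suppose that $x$ is merged with $x'$. Put $\Delta c_i=c_i[x']-c_i[x]$, which is an integer, and $\Delta a_i=a_i[x']-a_i[x]$.

We first show that $\Delta c_i\le0$. If $i\le d$, then $y_i^0$ must be a solution for $x'$, and (5) gives $c_i[x',y_i^0]\le-1$. If $i>d$, then $y_i^-$ is a solution for $x$ and hence for $x'$, which gives $c_i[x',y_i^-]\le0$.

If some $\Delta c_i$ were negative, we would now have $c_l[x',y_i^+]\le-1$ for all $l$. Then $y_i^+$ would be a solution for $x'$ but not for $x$. Therefore every $\Delta c_i$ is zero.

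Finally, suppose that $|\Delta a_i|>5\delta_i$. Choose $y\in\{y_i^+,y_i^-\}$ so that $a_i[x,y]$ and $\Delta a_i$ have opposite signs. The inequalities with index other than $i$ hold for $y$ along the entire segment between the two RHS vectors. At parameter $\alpha\in[0,1]$ of the segment, those with index $i$ require $a_i[x,y]+\alpha\Delta a_i$ to be nonpositive if $i>d$, or zero if $i\le d$.

This quantity vanishes at an interior point and is positive at one endpoint. Hence $y$ is a solution at the former but not at the latter, and the merge is not allowed. $\square$

It remains to check that a sequence of merges cannot accumulate much error.

*Proof (Theorem 4).* Choose $d$ with $\phi=\phi_m(w)$. If $\phi=0$, then $m=1$ and $\sum_jx_j\le1$ suffices. Otherwise, decrease $\varepsilon$ if necessary and use (4).

By (5), the state of a node in a given layer is determined by the values $c_i[x]$ for $i\le q$ and $a_i[x]$ for $i>d$. Each of the former has $O(n)$ possibilities, and each of the latter at most $nQ_i+1$. Part 1 follows from (2).

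For part 2, fix a convex search and draw $\omega\in\{0,1\}^n$ uniformly. Starting at the root, follow the value of $\omega$ at each branching. From a merged node, move to the branched node with which it was merged. Stop at a pruned node or at a branched node of depth $t$.

Let $\omega^s$ be the restriction of $\omega$ to the first $s$ variables read. No variable is read twice, so $c_i[\omega^s]$ and $a_i[\omega^s]$ are stopped martingales with bounded increments. By the maximal inequality, for at least half of all $\omega$ they all stay at most $n^{2/3}$ in absolute value. Call such $\omega$ *good*.

We claim that, for good $\omega$ and each $s\le t$, the walk reaches a branched node $x^s$ of depth $s$ with

$$c_i[x^s]=c_i[\omega^s],\qquad|a_i[x^s]-a_i[\omega^s]|\le5s\delta_i\quad\text{for all }i.$$

The root is central and has no other node to merge with, so it is branched. Passing to a child leaves these differences unchanged. Since $5s\delta_i\le5$, the child is central. By Lemma 6 it is not pruned, and a merge preserves $c_i$ and changes $a_i$ by at most $5\delta_i$. This proves the claim by induction.

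Now fix a branched node $x$ of depth $t$. By (3), every good $\omega$ arriving there satisfies $|u_i[\omega^t]-u_i[x]|\le6n\delta_i$ for all $i$. By (6), there are at most $4^{\sqrt n}2^{n-t}$ such vectors $\omega$. Since at least $2^{n-1}$ vectors are good, the search has at least

$$2^{t-1}4^{-\sqrt n}\tag{7}$$

branched nodes of depth $t$. Running the construction with $\varepsilon/2$ gives the stated bound. $\square$

**Corollary 1 (Threshold for repetition).** An interval search always makes $O(W+2^{(1-1/m)n})$ branchings. For every fixed $0\le w<1-1/m$, there are systems with $W\le n^{O(1)}2^{wn}$ in every order on which every convex search makes at least $2^{\Omega(n)}W$ branchings.

*Proof.* In Theorem 2, each term with $d\ge1$ is at most $2^{(1-1/m)n}$. If $w<1-1/m$, then the term $d=1$ shows that $\phi_m(w)>w$, and Theorem 4 applies. $\square$

## 7 The Case of Populated Layers

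A *preprocessed search* is a convex search that may also populate any free sets $K$ it chooses. Populating $K$ costs one marked node for each distinct vector $A_Ky$, and it permits merging any two equivalent nodes with that free set. The total cost is the number of branchings plus the number of marked nodes.

The upper bound below is the meet-in-the-middle balance of Horowitz and Sahni [11], applied to Theorem 1. The new part is the lower bound.

**Theorem 5.** For every system and variable order, populating the bottom $\lfloor n/2\rfloor$ layers gives cost $O(2^{n/2}+W)$. For fixed $m\ge2$ and $\varepsilon>0$, and all large even $n$, there is a system of $m$ inequalities whose reduced diagram has polynomial size in every order, and on which every preprocessed search costs at least $2^{(1/2-\varepsilon)n}$.

*Proof.* There are $O(2^{n/2})$ marked nodes, and $O(2^{n/2})$ nodes above the populated layers. In the populated layers, Theorem 1 ensures that each state is branched at most once.

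For the lower bound, use (4) with $d=1$ and $w=0$, so that $\phi=1/2$. If no populated set has at least $n-t$ variables, the search is convex down to depth $t$, and (7) applies.

Otherwise, some populated set contains a set $S$ of size $t$. Suppose that $A_Sx=A_Sx'$. Then $2n\Delta c_i+\Delta a_i=0$ for every $i$, in the notation of Lemma 6. Since $\Delta c_i$ is an integer and $|\Delta a_i|\le n$, we obtain $\Delta a_i=0$. By (3) and (6), at most $4^{\sqrt n}$ assignments share a value of $A_Sx$. There are therefore at least $2^t4^{-\sqrt n}$ marked nodes.

In either case, running the construction with $\varepsilon/2$ completes the proof. $\square$

## 8 Conclusion

For a fixed number of inequalities, products of intervals achieve the best worst-case exponent available to any convex merging rule, and that exponent is $\phi_m(w)$. The absence of repetition for one inequality is exceptional: with two or more, even a diagram of polynomial size can require exponentially many branchings.

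This limits the search for simpler sufficient conditions proposed in [18]. For two inequalities, intervals match the bound $O(2^{n/2}+W)$ obtained by preprocessing. For $m\ge3$ and $0<w<1-1/m$, and also for $m\ge4$ and $w=0$, we have $\phi_m(w)>\max\{1/2,w\}$. In these ranges, replacing populated layers by any convex rule makes the worst case exponentially worse. For $m\ge2$, using both together still leaves the exponent $1/2$.

Our lower bounds do not cover cutting planes, reformulation, or branching on general disjunctions. It would be interesting to know whether these change the exponent, and whether the factor $2^{\varepsilon n}$ between Theorems 2 and 4 can be reduced to a polynomial.
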